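# A Square-Root Law for the Control Capacity of Nonlinear Systems with Bounded Expansion Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The control capacity, or empowerment, of a stochastic dynamic system is the largest amount of information that a control of energy $P$ can place in a final observation. It is computed by water-filling for linear systems, and nonlinear systems are usually linearized. We ask how far a nonlinear system can exceed the best linear one with the same bound on its expansion rate. We consider additive control, additive Gaussian process noise, a one-sided Lipschitz drift, a known initial state, and a Lipschitz sensor with Gaussian noise.

We prove that the capacity is at most $\frac12\sqrt{P\Theta}$ nats in every dimension, with or without feedback. Here $\Theta$ is an explicit function of the expansion rate, the horizon, the noise levels and the total actuator gain. With state feedback, linear time-invariant systems approach this bound when the sensor is fine and the energy is large enough, so the constant $\frac12$ is optimal. Without feedback, as $P\to\infty$ with the dimension unrestricted, the best constant for time-varying linear systems is exactly $0.40237\ldots$, while time-varying nonlinear systems reach at least $0.40348$. In this limit nonlinearity helps, but by less than 25%.

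## I. Introduction

A dynamic system that is observed once, at time $T$, acts as a recorder of its control signal. The actuator writes, the dynamics rearranges what was written, and noise degrades the record. An arbitrary nonlinear system can amplify, decode and correct errors, so little can be said about it. Many systems, however, come with a bound on the rate at which two trajectories can separate. In this work we ask what that one number implies for the capacity of the recorder, when the dimension and the form of the dynamics are unrestricted.

### A. Empowerment

The capacity from actions to a later observation was introduced as *empowerment* in [1]. Tiomkin, Polani and Tishby [2] studied it for partially observed linear systems in continuous time. They related it to the control energy, the horizon and the time constant, and proposed local linearization as a route to nonlinear systems. Linearization remains a standard method [3]–[5], but it gives no guarantee for large controls. For linear networks, the effect of transient amplification on memory and capacity is studied in [6], [7]. The extremal role of the delay line in [6] is the precursor of our results for linear systems.

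Two kinds of general upper bound apply to nonlinear systems. Maximum entropy gives a bound of order $n\ln P$, which grows with the dimension $n$. Change of measure [8], and the coupling and shifting methods of [9]–[11], give dimension-free bounds that are linear in $P$. Liang, Mitra and Wibisono [12] used bounds of the second kind to control the information that a Langevin diffusion retains about its initial state. Bounds on pairwise divergences cannot give sublinear growth, because orthogonal signals have pairwise divergences of order $P$ and carry order $P$ nats. We know of no earlier bound for nonlinear systems that is both dimension-free and sublinear in $P$.

Our starting point is the entropic Kneser–Poulsen theorem of Aishwarya and Li [13], which covers one deterministic contraction followed by Gaussian noise. We add process noise by giving the receiver a sequence of Gaussian observations. This combines the auxiliary drift of [9]–[11] with the idea of stochastic localization [14]. We add control through a sharp form, for Gaussian-smoothed laws, of the continuity estimates for entropy in [15], [16].

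Section II defines the problem, and Section III collects three lemmas on mutual information. Section IV proves the upper bounds. Section V constructs systems that approach them, and Section VI summarizes.

## Main Result

Let the drift expand distances at rate at most $\mu$. Let the process noise have intensity $\sigma$ in every direction, let the sensor be 1-Lipschitz with noise variance $\nu>0$, and let the total actuator gain be at most one. Then, from a known initial state, the capacity is at most

$$
\tfrac12\sqrt{P\Theta},\qquad \Theta=\frac1\sigma\ln\Big(1+\frac\sigma\nu\int_0^Te^{2\mu t}dt\Big). \tag{1}
$$

This is a special case of Theorem IV.1, which treats a general noise matrix through a Riccati inequality.

The table gives the largest capacity in this class, over all dimensions, divided by $\sqrt{P\Theta}$, as $P\to\infty$. Time-varying drifts are allowed, and one scalar actuator suffices for every lower bound.

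| Control | Dynamics | Lower bound | Upper bound |
|---|---|---|---|
| closed loop | linear or nonlinear | $\frac12\big(1-\frac{\ln2}{\sigma\Theta}\big)$ | $\frac12$ |
| open loop | linear | $0.40237\ldots$ | $0.40237\ldots$ |
| open loop | nonlinear | $0.40348\ldots$ | $\frac12$ |

The same theorem shows that, without control, the linear drift $\mu x$ retains the most information about a random initial state. This sharpens a bound of [12] to an exact extremal statement.

## Notation

A prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $|x|_Q^2=x'Qx$. The Frobenius norm is $\|\cdot\|_F$, and $\|U\|_2^2=\mathbf E|U|^2$. For two points $x,\tilde x$ we write $\Delta=x-\tilde x$ and $\Delta f=f(x)-f(\tilde x)$. The letter $Z$ denotes a standard Gaussian vector of the appropriate dimension, independent of the other variables. Information is measured in nats.

## II. Problem Definition

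Consider the system

$$
dx=\big(f(x,t)+Bu(t)\big)dt+G\,dW,\qquad y=g(x(T))+Z, \tag{2}
$$

where $x\in\mathbb R^n$ and $W$ is a standard Brownian motion. The drift $f$ is measurable. On bounded sets it is bounded and Lipschitz in $x$, uniformly in $t\in[0,T]$.

A message $M$, with values in a Polish space, is independent of $W$ and $Z$. An *open-loop* control is a function of $M$ and $t$. A *closed-loop* control is progressively measurable with respect to $M$ and the past of $W$, which includes perfect state feedback. In both cases we require

$$
\mathbf E\int_0^T|u(t)|^2dt\le P. \tag{3}
$$

The capacity is the supremum of $I[M;y]$ over messages and controls, for a deterministic initial state. In open loop $I[M;y]=I[u(\cdot);y]$. This is the objective of [2], without the restriction to Gaussian controls with independent components.

Fix $\mu\in\mathbb R$ and $\sigma,\nu,T>0$. Let $\mathscr S$ be the class of systems (2), of all finite dimensions, that satisfy

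$$
\Delta'\Delta f\le\mu|\Delta|^2,\quad G=\sqrt\sigma I,\quad |\Delta g|^2\le|\Delta|^2/\nu,\quad \|B\|_F\le1 . \tag{4}
$$

The last condition is a normalization, since a general $B$ replaces $P$ by $P\|B\|_F^2$. For $\mu=-1/\tau$, the first condition says that trajectories approach each other with time constant $\tau$. For $f=Ax$ it reads $A+A'\preceq2\mu I$, which is stronger than a condition on the poles. Nonlinear examples include gradient flows of smooth convex potentials, with $\mu=0$, and networks $f=-x+K\tanh x$, with $\mu=\|K\|-1$.

Let $\mathcal C_{\rm cl}(P)$ and $\mathcal C_{\rm ol}(P)$ be the suprema over $\mathscr S$ of the closed-loop and open-loop capacities. Let $\mathcal C_{\rm lin}(P)$ be the supremum of the open-loop capacity over the members with $f=A(t)x$ and $g=Cx$. These are the three quantities that we estimate.

We will use the positive solution of

$$
\dot r=2\mu r-\sigma,\qquad r(T)=\nu . \tag{5}
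$$

It is $r(T-s)=e^{-2\mu s}\big(\nu+\sigma\int_0^se^{2\mu t}dt\big)$, and therefore $\int_0^Tdt/r(t)=\Theta$. One may read $r(t)$ as the variance of all the noise still to come, referred back to time $t$.

## III. Mutual Information

For a square-integrable random vector $X$, put

$$
J(X)=I[X;X+Z]=h(X+Z)-h(Z).
$$

Mutual information and relative entropy are lower semicontinuous under weak convergence [17]. Since also $J(X)=\frac12\mathbf E|X|^2-D(X+Z\,\|\,Z)$, the functional $J$ is continuous in $L^2$. It is unchanged by translations.

Write $J(X\mid S)$ for the average of $J$ over the conditional laws of $X$ given $S$. If $X$ is a function of $(M,S)$, the chain rule gives

$$
I[M;S,X+Z]=I[M;S]+J(X\mid S). \tag{6}
$$

### A. Contraction and Control

**Lemma III.1** (Aishwarya and Li [13, Theorem 1.7]). *If $\phi:\mathbb R^n\to\mathbb R^m$ is 1-Lipschitz, then $J(\phi(X))\le J(X)$.*

The cited theorem has $m=n$. The general case follows by appending zero coordinates.

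**Lemma III.2.** *Let $X,U$ be square-integrable, with any joint law, and let $H$ be a matrix. Then*

$$
|J(X+HU)-J(X)|\le\tfrac12\|H\|_F\|U\|_2 .
$$

*Proof.* By continuity we may assume that $(X,U)$ takes finitely many values. Let $Y=X+\theta HU+Z$ have density $p_\theta$, and put $\hat Z=\mathbf E[Z\mid Y]=-\nabla\ln p_\theta(Y)$. Differentiate $h(Y)=-\mathbf E\ln p_\theta(Y)$ in $\theta$. The term $\mathbf E[(\partial_\theta\ln p_\theta)(Y)]$ vanishes, and $U$ is independent of $Z$. Hence

$$
\frac d{d\theta}J(X+\theta HU)=\mathbf E[U'H'\hat Z]=\mathbf E\big[U'H'(\hat Z-\tfrac12Z)\big].
$$

Since $\mathbf E[\hat ZZ']=\mathbf E[\hat Z\hat Z']$, we have

$$
\mathbf E\big[(\hat Z-\tfrac12Z)(\hat Z-\tfrac12Z)'\big]=\tfrac14I .
$$

By Cauchy–Schwarz the derivative is at most $\frac12\|H\|_F\|U\|_2$ in absolute value. Integrate over $\theta\in[0,1]$. ∎

### B. Process Noise

Lemma III.1 does not apply directly to a state that contains process noise. It controls the information about the state, and a contraction might discard noise while keeping the message. Revealing all the noise to the receiver avoids this difficulty but loses its effect on the capacity. Instead we reveal the noise *plus a function of the state*.

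**Lemma III.3.** *Let $X$ be a square-integrable function of $(M,S)$. Let $\xi$ be standard Gaussian and independent of $(M,S)$, and let $U$ be a square-integrable function of $(M,S,\xi)$. Put*

$$
X_+=F(X)+\Gamma\xi+BU .
$$

*Suppose that a map $\kappa$ and matrices $Q,Q_+\succ0$ satisfy, for all pairs of points,*

$$
|\Delta\kappa|^2+|\Delta F-\Gamma\Delta\kappa|_{Q_+}^2\le|\Delta|_Q^2 . \tag{7}
$$

*Let $S_+=(S,\ \kappa(X)+\xi)$. Then $(M,S_+)$ and $(M,S,\xi)$ determine each other, and*

$$
I[M;S_+,Q_+^{1/2}X_++Z]\le I[M;S,Q^{1/2}X+Z]+\tfrac12\|Q_+^{1/2}B\|_F\|U\|_2 .
$$

*Proof.* The first assertion holds because $\kappa(X)$ is a function of $(M,S)$. Put $V=Q_+^{1/2}(F(X)-\Gamma\kappa(X))$. Then

$$
Q_+^{1/2}X_+=V+Q_+^{1/2}BU+Q_+^{1/2}\Gamma\big(\kappa(X)+\xi\big),
$$

and the last term is a function of $S_+$. Apply (6), then Lemma III.2 conditionally on $S_+$, and then Jensen's inequality. This gives

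$$
I[M;S_+,Q_+^{1/2}X_++Z]\le I[M;S_+]+J(V\mid S_+)+\tfrac12\|Q_+^{1/2}B\|_F\|U\|_2 .
$$

The pair $(\xi,Z)$ is standard Gaussian and independent of $(M,S)$. Using (6) twice,

$$
\begin{aligned}
I[M;S_+]+J(V\mid S_+)&=I[M;S,\kappa(X)+\xi,V+Z]\\
&=I[M;S]+J\big((\kappa(X),V)\mid S\big).
\end{aligned}
$$

By (7), $(\kappa(X),V)$ is a 1-Lipschitz function of $Q^{1/2}X$. Lemma III.1 and (6) bound the last line by $I[M;S,Q^{1/2}X+Z]$. ∎

## IV. Capacity Bounds

### A. Riccati Inequality

Call a continuously differentiable matrix function $Q(t)\succ0$ on $[0,T]$ a *certificate* for (2) if, for all pairs of points and all $t$,

$$
\Delta'\dot Q\Delta+2\Delta'Q\,\Delta f\le|G'Q\Delta|^2,\qquad |\Delta g|^2\le|\Delta|^2_{Q(T)} . \tag{8}
$$

For a smooth drift, the first condition is the Riccati inequality $\dot Q+A'Q+QA\preceq QGG'Q$ for every Jacobian $A=\partial f/\partial x$. Put

$$
\Theta_Q=\int_0^T\mathbf{Tr}\{B'Q(t)B\}\,dt .
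$$

A certificate rules out explosion. Indeed, let $w=GW+\int_0^tBu\,ds$. Applying (8) to the pair $x,w$ gives $\frac d{dt}|x-w|_Q^2\le c\,(1+|x-w|_Q^2)$, with $c$ finite on each path.

**Theorem IV.1.** *Let $Q$ be a certificate for (2), and let $x(0)$ be a square-integrable function of $M$. Every closed-loop control that satisfies (3) gives*

$$
I[M;y]\le J\big(Q(0)^{1/2}x(0)\big)+\tfrac12\sqrt{P\,\Theta_Q}. \tag{9}
$$

*Proof.* Replacing $Q$ by $e^{\epsilon(T-t)}Q$ preserves (8) and makes its first inequality hold with a margin $\epsilon|\Delta|_Q^2$. We assume this margin and let $\epsilon\to0$ at the end.

*Discretization.* Fix a radius $R$. Let $\delta=T/N$ and $t_j=j\delta$, and put

$$
\xi_j=\frac{W(t_{j+1})-W(t_j)}{\sqrt\delta},\qquad U_j=\int_{t_j}^{t_{j+1}}u\,dt,\qquad \Gamma=\sqrt\delta\,G .
$$

Let $\Pi_j$ be the nearest-point projection onto $\{|x|\le R\}$ in the norm $|\cdot|_{Q(t_j)}$. It is 1-Lipschitz in that norm. Define

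$$
F_j(x)=\Pi_jx+\int_{t_j}^{t_{j+1}}f(\Pi_jx,t)\,dt,\qquad \kappa_j(x)=\sqrt\delta\,G'Q(t_j)\Pi_jx,
$$

and let $X_0=x(0)$ and $X_{j+1}=F_j(X_j)+\Gamma\xi_j+BU_j$. The $U_j$ are computed from the control of the original system.

For two points of the ball, expanding the square gives

$$
\begin{aligned}
&|\Delta\kappa_j|^2+|\Delta F_j-\Gamma\Delta\kappa_j|^2_{Q(t_{j+1})}-|\Delta|^2_{Q(t_j)}\\
&\quad=\int_{t_j}^{t_{j+1}}\Big(\Delta'\dot Q\Delta+2\Delta'Q\Delta f-|G'Q\Delta|^2\Big)dt+O(\delta^2)|\Delta|^2 .
\end{aligned}
$$

For fixed $R$, the error is uniform in $j$ and in the two points. By the margin, (7) holds on the ball for small $\delta$. The projections extend it to all of $\mathbb R^n$.

*Information.* Let $S_0$ consist of the Brownian bridges of $W$ on the $N$ intervals. Then $M,S_0,\xi_0,\ldots,\xi_{N-1}$ are independent. Put $S_{j+1}=(S_j,\kappa_j(X_j)+\xi_j)$. By induction, $(M,S_j)$ is equivalent to $(M,S_0,\xi_0,\ldots,\xi_{j-1})$. Hence $X_j$ is a function of $(M,S_j)$, $U_j$ is a function of $(M,S_j,\xi_j)$, and Lemma III.3 applies at every step.

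By (6), Lemma III.1 and the second condition in (8),

$$
I[M;S_N,g(X_N)+Z]\le I[M;S_N,Q(T)^{1/2}X_N+Z].
$$

Sum Lemma III.3 over the steps, use $\sum_j\|U_j\|_2^2\le\delta P$, and apply Cauchy–Schwarz. We obtain

$$
I[M;g(X_N)+Z]\le J\big(Q(0)^{1/2}x(0)\big)+\frac12\Big(P\sum_{j=1}^N\delta\,\mathbf{Tr}\{B'Q(t_j)B\}\Big)^{1/2}. \tag{10}
$$

*Limit.* Consider a path with $\max_t|x(t)|<R$ and modulus of continuity $\omega$. Let $L$ be the Lipschitz constant of $f$ on the ball. While $X_j$ stays in the ball, the error $e_j=|X_j-x(t_j)|$ satisfies

$$
e_{j+1}\le(1+L\delta)e_j+L\delta\,\omega(\delta).
$$

So $e_j\le e^{LT}\omega(\delta)$, and for small $\delta$ the scheme never leaves the ball. Thus $X_N\to x(T)$ in probability if $R\to\infty$ and $\delta\to0$ sufficiently fast. Lower semicontinuity turns (10) into (9). ∎

### B. Dependence on the Time Constant

**Corollary IV.2.** *For every $P$, $\ \mathcal C_{\rm lin}(P)\le\mathcal C_{\rm ol}(P)\le\mathcal C_{\rm cl}(P)\le\frac12\sqrt{P\Theta}$.*

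*Proof.* By (4) and (5), $Q=I/r(t)$ is a certificate with $\Theta_Q\le\Theta$. The first term of (9) vanishes for a deterministic initial state. ∎

For $\mu=-1/\tau<0$, the capacity at every horizon is therefore at most

$$
\frac12\sqrt{\frac P\sigma\ln\Big(1+\frac{\sigma\tau}{2\nu}\Big)} .
$$

In [2] the sensor variance is $\nu=\sigma_\nu T$. With that convention, $\Theta\le\sigma^{-1}\ln(1+\sigma/\sigma_\nu)$ for all $T$ and all $\mu\le0$. The boundedness in $T$ found there for linear systems thus holds uniformly over all nonexpanding members of $\mathscr S$.

**Corollary IV.3.** *Let $dx=f\,dt+\sqrt\sigma\,dW$, where $\Delta'\Delta f\le\mu|\Delta|^2$ and $x(0)$ is square-integrable and independent of $W$. Put $v=\sigma\int_0^Te^{-2\mu t}dt$. Then*

$$
I[x(0);x(T)]\le I[x(0);x(0)+\sqrt v\,Z],
$$

*with equality for $f=\mu x$, whatever the law of $x(0)$.*

*Proof.* Apply (9) with $M=x(0)$, $u=0$, $g(x)=x/\sqrt\nu$ and $Q=I/r(t)$. As $\nu\to0$ we have $r(0)\to v$. Use lower semicontinuity on the left and continuity of $J$ on the right. For $f=\mu x$, the vector $e^{-\mu T}x(T)$ is $x(0)$ plus independent Gaussian noise of covariance $vI$. ∎

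For Langevin diffusions in convex potentials, [12, Theorem 2] gives the bound $\mathbf{Tr}\{\Sigma_0\}/v$, where $\Sigma_0$ is the covariance of $x(0)$. Corollary IV.3 implies the smaller bound $\frac12\ln\det(I+\Sigma_0/v)$, and it does not require a gradient drift.

### C. Linear Systems in Open Loop

Define

$$
c_L=\max_{s>0}\frac{\ln(1+s^2)}{2s}=0.40237\ldots
$$

The maximizer is the unique positive root of $\ln(1+s^2)=2s^2/(1+s^2)$, namely $s^2=3.9215\ldots$

**Theorem IV.4.** *If $f=A(t)x$, $g=Cx$ and $Q$ is a certificate, then the open-loop capacity is at most $c_L\sqrt{P\Theta_Q}$.*

*Proof.* Let $\Phi$ be the transition matrix of $A$, and put $H(t)=C\Phi(T,t)$. Up to a constant, $y$ is $\int_0^THBu\,dt$ plus independent Gaussian noise of covariance $\Sigma=I+\int_0^THGG'H'dt$.

Fix $t$ and a vector $\zeta$. Solve $\dot z=Az-Gv$ on $[t,T]$, with $v=G'Qz$ and $z(t)=\zeta$. By (8), $\frac d{ds}|z|_Q^2\le-|v|^2$. Together with variation of constants, this gives

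$$
|Cz(T)|^2+\int_t^T|v|^2ds\le|\zeta|_{Q(t)}^2,\qquad H(t)\zeta=Cz(T)+\int_t^THGv\,ds .
$$

By Cauchy–Schwarz, $(a'H(t)\zeta)^2\le(a'\Sigma a)\,|\zeta|^2_{Q(t)}$ for all $a$. Hence $H'\Sigma^{-1}H\preceq Q$. The operator $\Lambda u=\Sigma^{-1/2}\int_0^THBu\,dt$ therefore has squared Hilbert–Schmidt norm at most $\Theta_Q$.

Let $R_u$ be the covariance operator of $u$, whose trace is at most $P$. Let $s_i$ be the singular values of $\Lambda R_u^{1/2}$. The Gaussian maximum-entropy bound and Hölder's inequality for the trace norm give

$$
I[M;y]\le\sum_i\tfrac12\ln(1+s_i^2)\le c_L\sum_is_i\le c_L\sqrt{P\Theta_Q}. \qquad∎
$$

## V. Asymptotic Analysis

### A. Closed Loop

We run $k$ copies of the Schalkwijk–Kailath scheme [18], in its control form [19]. A fast rotation shares one actuator among them.

**Theorem V.1.** *If $P>\sigma^2\Theta$ and $\sigma\Theta>\ln2$, then*

$$
\mathcal C_{\rm cl}(P)\ge\frac12\sqrt{P\Theta}\,\Big(1-\sqrt{\frac{\sigma^2\Theta}P}\Big)\Big(1-\frac{\ln2}{\sigma\Theta}\Big).
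$$

*Linear time-invariant systems with one actuator suffice. In particular, the constant $\frac12$ in Theorem IV.1 cannot be lowered.*

*Proof.* Let $k\ge1$ be the largest integer with $\sigma^2k^2\Theta<P$. Let the skew matrix $\Omega$ generate rotations of $\mathbb R^k$ with speeds $1,\ldots,\lfloor k/2\rfloor$ in orthogonal planes. Let the unit vector $b$ have length $\sqrt{2/k}$ in each plane, and length $1/\sqrt k$ on the remaining axis if $k$ is odd. Take

$$
f=(\mu I+\omega\Omega)x,\qquad B=b,\qquad g=x/\sqrt\nu,\qquad x(0)=0 .
$$

Put $z=e^{-\omega\Omega t}x$ and $b_t=e^{-\omega\Omega t}b$. Then

$$
dz=(\mu z+b_tu)\,dt+\sqrt\sigma\,d\tilde W
$$

for a standard Brownian motion $\tilde W$. The average of $b_tb_t'$ over one period is $I/k$.

Choose $M\sim N(0,r(0)I)$. Define the error $\varepsilon=e^{\mu t}M-z$ and the control $u=\sigma k\,b_t'\varepsilon/r(t)$. The error solves a linear equation with coefficient $\mu I-\sigma k\,b_tb_t'/r(t)$. By averaging, as $\omega\to\infty$ its transition matrices and covariances converge uniformly to those of

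$$
d\varepsilon=\big(\mu-\sigma/r(t)\big)\varepsilon\,dt-\sqrt\sigma\,d\tilde W .
$$

By (5), the limiting covariance of $\varepsilon(t)$ is $r(t)I$. So the energy tends to $\sigma^2k^2\Theta<P$.

Put $\rho=e^{-\sigma\Theta}$. Equation (5) also gives $e^{2\mu T}r(0)=\nu/\rho$. In the limit, $\varepsilon(T)$ is $\rho e^{\mu T}M$ plus independent noise of variance $\nu(1-\rho)$ per coordinate. After a rotation, $\sqrt\nu\,y$ is therefore $(1-\rho)e^{\mu T}M$ plus independent noise of variance $\nu(2-\rho)$. All variables are jointly Gaussian, so

$$
I[M;y]\to\frac k2\ln\Big(1+\frac{(1-\rho)^2}{\rho(2-\rho)}\Big)=\frac k2\ln\frac1{\rho(2-\rho)}\ge\frac k2(\sigma\Theta-\ln2).
$$

Finally, $k\ge\sqrt{P/(\sigma^2\Theta)}-1$. For the last assertion, let $P\to\infty$ and then $\nu\to0$. ∎

**Remark.** The sensor noise cannot be dropped. A perfect sensor can imitate any $\nu>0$. Taking $k=1$ and $\sigma^2\Theta\uparrow P$ above shows that its closed-loop capacity is at least $\frac12(P/\sigma-\ln2)$, which is linear in $P$.

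### B. Open Loop

We first reduce the design of a system to a finite problem without process noise. A *program* in $\mathbb R^m$ is a recursion

$$
X_0=0,\qquad X_j=\phi_j(X_{j-1}+v_je_1),\quad j=1,\ldots,K .
$$

Here the $\phi_j$ are fixed 1-Lipschitz maps, and the $v_j$ are nonzero square-integrable scalars with any joint law. The *cost* of the program is $\ell=\sum_j\|v_j\|_2$. Coordinate permutations can be absorbed in the $\phi_j$, so each step may add to any chosen coordinate.

**Lemma V.2.** *For every program,*

$$
\liminf_{P\to\infty}\frac{\mathcal C_{\rm ol}(P)}{\sqrt{P\Theta}}\ge\frac{J(X_K)}\ell .
$$

*If all $\phi_j$ are linear, the same holds for $\mathcal C_{\rm lin}$. One actuator suffices.*

*Proof.* Substitute $\tilde x=e^{\mu(T-t)}x$, $\tilde u=e^{-\mu(T-t)}u$ and $d\tilde t=e^{2\mu(T-t)}dt$. This maps $\mathscr S$ bijectively onto the class with $\mu=0$ and horizon $\int_0^Te^{2\mu t}dt$. It preserves the energy, the observation, linearity and $\Theta$. So we assume $\mu=0$ and $r(t)=\nu+\sigma(T-t)$.

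We describe a system with zero drift whose state undergoes finitely many instantaneous 1-Lipschitz maps. The Appendix replaces these maps by admissible drifts.

Divide $[0,T]$ into $N$ slots $[t_{i-1},t_i]$, each with $\int dt/r(t)=\Theta/N$. With $r_i=r(t_i)$, slot $i$ has length $\gamma r_i$, where

$$
\gamma=(e^{\sigma\Theta/N}-1)/\sigma\ge\Theta/N .
$$

The state consists of one work register and $N$ storage registers, each a copy of $\mathbb R^m$ and initially zero. The actuator drives the first coordinate of the work register, and $g=x/\sqrt\nu$. The message consists of $N$ independent copies $v^{(i)}$ of $(v_1,\ldots,v_K)$.

Divide slot $i$ into intervals of lengths $\gamma r_i\lambda_j$, where $\lambda_j=\|v_j\|_2/\ell$. On the $j$-th interval, use the constant control whose integral is $\sqrt{r_i}\,v_j^{(i)}$. At its end, apply $x\mapsto\sqrt{r_i}\,\phi_j(x/\sqrt{r_i})$ to the work register. At time $t_i$, also swap the work register with storage register $i$, and then reset the work register to zero.

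Each slot uses energy $\sum_j\|v_j\|_2^2/(\gamma\lambda_j)=\ell^2/\gamma$. The total is at most $\ell^2N^2/\Theta$, so we may take $N=\lfloor\sqrt{P\Theta}/\ell\rfloor$.

After $t_i$, storage register $i$ collects process and sensor noise of total variance $r_i$. Its reading, multiplied by $\sqrt{\nu/r_i}$, is

$$
X_K^{(i)}+E_i+Z_i ,
$$

where $E_i$ is the effect of the noise in the work register during slot $i$. The triples $(X_K^{(i)},E_i,Z_i)$ are independent and identically distributed. Since the maps are 1-Lipschitz,

$$
\mathbf E|E_i|\le\sum_j\sqrt{m\sigma\gamma\lambda_j}\longrightarrow0\qquad(N\to\infty).
$$

Lower semicontinuity now gives $I[M;y]\ge N\big(J(X_K)-o(1)\big)$. ∎

A linear program starts every new coordinate from amplitude zero. Reaching a small amplitude $a$ costs $a$ but yields information of order only $a^2$. A nonlinear map can seed the new coordinates by bending the old ones, at a cost of order $a^2$. The next theorem turns this into a strict gain.

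**Theorem V.3.** *For all fixed $\mu\in\mathbb R$ and $\sigma,\nu,T>0$,*

$$
\lim_{P\to\infty}\frac{\mathcal C_{\rm lin}(P)}{\sqrt{P\Theta}}=c_L<\frac{90}{359}\ln5\le\liminf_{P\to\infty}\frac{\mathcal C_{\rm ol}(P)}{\sqrt{P\Theta}} .
$$

*Proof.* The one-step program with $v_1\sim N(0,s^2)$ and $\phi_1$ the identity has ratio $\ln(1+s^2)/(2s)$. Lemma V.2 and Theorem IV.4 give the equality. Also $\frac{90}{359}\ln5=0.40348\ldots>c_L$. It remains to construct the nonlinear program.

*The code.* Fix $0<R<\frac32\ln5$ and $\epsilon>0$. Draw $\lceil e^{dR}\rceil$ independent standard Gaussian vectors $(\alpha_c,\beta_c)\in\mathbb R^{2d}\times\mathbb R^d$. For two distinct indices, the differences have independent $N(0,2)$ entries. Hence

$$
\Pr\big[|\Delta\beta|^2>30|\Delta\alpha|^2\big]\le\mathbf E\,e^{|\Delta\beta|^2/6-5|\Delta\alpha|^2}=3^{d/2}\,21^{-d}=147^{-d/2}.
$$

Discard every index that belongs to such a pair. Since $e^{dR}<125^{d/2}$, a given index is discarded with probability at most $(125/147)^{d/2}$. Also discard the indices with $|\alpha_c|>(1+\epsilon)\sqrt{2d}$ or $|\beta_c|>(1+\epsilon)\sqrt d$. The expected discarded fraction tends to zero as $d\to\infty$.

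The vectors $2(\alpha_c,\beta_c)$ form a random Gaussian code of length $3d$ at signal-to-noise ratio 4, with rate below $\frac12\ln5$. By the random coding theorem [17], its expected error probability tends to zero. Fix a sequence of codebooks for which both the error probability and the discarded fraction tend to zero. For $c$ uniform on the remaining indices, Fano's inequality gives

$$
J\big(2(\alpha_c,\beta_c)\big)\ge dR\,(1-o(1)).
$$

*The program.* Put $s=\sqrt{4+1/30}\le2+1/120$, and proceed in three stages.

1. Write $(s\alpha_c,0)$, one coordinate at a time. By Cauchy–Schwarz, the cost is at most $2ds(1+\epsilon)$.
2. Apply the map $(s\alpha_c,0)\mapsto(2\alpha_c,\beta_c/30)$. It is 1-Lipschitz on the remaining codewords, because $4|\Delta\alpha|^2+|\Delta\beta|^2/900\le s^2|\Delta\alpha|^2$. Kirszbraun's theorem [20] extends it to a 1-Lipschitz map of $\mathbb R^{3d}$.
3. Add $(0,(2-\frac1{30})\beta_c)$, one coordinate at a time. The cost is at most $d(2-\frac1{30})(1+\epsilon)$.

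The outcome is $2(\alpha_c,\beta_c)$, and the total cost is at most $\frac{359}{60}d(1+\epsilon)$. Apply Lemma V.2 for each $d$. Then let $d\to\infty$, $\epsilon\to0$ and $R\to\frac32\ln5$. ∎

## VI. Summary

For the systems (4), a bound on the expansion rate limits the control capacity to $\frac12\sqrt{P\Theta}$, whatever the dimension, the nonlinearity and the feedback law. Recording $N$ nats therefore takes energy at least $4N^2/\Theta$.

With state feedback, linear time-invariant systems are asymptotically optimal in this class when $1\ll\sigma\Theta\ll P/\sigma$. Without feedback, linear systems are not optimal at high energy. The best time-varying nonlinear system exceeds the best time-varying linear one by an asymptotic factor between $1.0027$ and $1.243$. We have not determined this factor, and the construction behind its lower bound was not optimized.

## Appendix: Replacing Instantaneous Maps by Drifts

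We complete the proof of Lemma V.2. Following the idea of [21], [22], we carry out each contraction continuously in twice the dimension.

Let $\phi:\mathbb R^n\to\mathbb R^n$ be 1-Lipschitz. For $(a,c)\in\mathbb R^n\times\mathbb R^n$ and $\theta\in[\delta,\pi/2-\delta]$, consider

$$
\frac{da}{d\theta}=-a\tan\theta,\qquad \frac{dc}{d\theta}=2\cos\theta\;\phi\Big(\frac a{\cos\theta}\Big)-c\cot\theta .
$$

This vector field is Lipschitz, and it is linear if $\phi$ is. It satisfies the first condition of (4) with $\mu=0$, because the left side of that condition is at most

$$
-\tan\theta\,|\Delta a|^2+2|\Delta a||\Delta c|-\cot\theta\,|\Delta c|^2\le0 .
$$

Along a solution from $(a_0,c_0)$, the vector $a/\cos\theta$ is constant and $\frac d{d\theta}(c\sin\theta)=\sin2\theta\;\phi(a_0/\cos\delta)$. The endpoint is therefore

$$
\Big(a_0\tan\delta,\ \ c_0\tan\delta+\frac{\cos2\delta}{\cos\delta}\,\phi\Big(\frac{a_0}{\cos\delta}\Big)\Big).
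$$

Follow this by the quarter turn generated by $\dot a=c$, $\dot c=-a$. The resulting flow maps are 1-Lipschitz, and as $\delta\to0$ they converge pointwise to $(a_0,c_0)\mapsto(\phi(a_0),0)$.

Now fix $N$ in Lemma V.2 and double the state. Replace each instantaneous map by this flow, sped up to occupy the preceding interval of length $\eta$. Keep the control unchanged. The new system belongs to $\mathscr S$.

The time integral of the Lipschitz constant of the drift does not depend on $\eta$. By Gronwall's inequality, the effect of the noise and the control during these intervals vanishes almost surely as $\eta\to0$. Letting $\eta\to0$ and then $\delta\to0$, the first half of the final state converges almost surely to the final state of the system with instantaneous maps. By lower semicontinuity, the supremum of $I[M;y]$ over these admissible systems is at least the value obtained in Lemma V.2. ∎
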